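# Sharp Efficiency Bounds for Risk Set Sampling in the Cox Model with Biased Sampling Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk set sampling gives a simple estimator for the Cox model in a prevalent cohort with known truncation distribution. We determine how far it can be improved, assuming bounded covariates, independent residual censoring and known sampling weights. For uncensored data with a nondecreasing baseline hazard and a nonincreasing truncation density, its efficiency relative to the semiparametric information bound is at least $8/9$. This holds for all regression coefficients and covariate distributions, and $8/9$ is the best constant. It is one case of an exact worst-case formula in a shape index and a follow-up index. We also bound the gain of any regular estimator over the partial likelihood. For length-biased data with a nondecreasing hazard and any censoring distribution, the gain is at most $1+1/\pi$, where $\pi$ is the smallest probability, given the covariates, of observing the failure. This bound is attained.

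**Keywords:** Biased sampling; Cox model; Information bound; Kantorovich inequality; Risk set sampling.

## 1 Introduction

A prevalent cohort recruits subjects who have already had an initiating event and have not yet failed. Their survival times are left-truncated, and the Cox model can be fitted by a partial likelihood with delayed entry (Wang et al., 1993). When the truncation distribution is known, as under length-biased sampling, this method ignores the information in the entry times.

Several methods recover some of that information. Wang (1996) removed the length bias from uncensored data by randomly thinning the risk sets. Tsai (2009) obtained a pseudo-partial likelihood as a conditional expectation of the left-truncated log partial likelihood. Qin and Shen (2010) gave weighted estimating equations for censored length-biased data, and Huang and Qin (2012) gave a composite partial likelihood. The full likelihood was studied by Qin et al. (2011) and Liu et al. (2016). It is efficient under their conditions, but must be maximized over the baseline hazard as well. To avoid that computation, Aghababaei Jazi (2022) extended risk set sampling to censored data with a general known truncation distribution, and found in simulations that it outperforms the partial likelihood.

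This leaves open how much risk set sampling loses against the full likelihood, and how much any method can gain over the partial likelihood. The comparisons that we know of measure these quantities by simulation at selected parameter values. Analytic comparisons exist for other problems: case-cohort sampling (Nan et al., 2004), nested case-control sampling (Goldstein and Zhang, 2009), and current durations versus length-biased durations in the accelerated failure time model (van Es et al., 2006).

In this article we give sharp bounds on both quantities under a concavity condition that links the sampling weight to the cumulative hazard. The bounds are uniform in the regression coefficient and in the distribution and dimension of the bounded covariate. The first rests on an operator identity, which shows that risk set sampling relates to the full likelihood much as ordinary least squares relates to generalized least squares. The second rests on a coupling of all failure times with the observed ones.

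Section 2 introduces the model and the information bound. Section 3 states the results, and Section 4 evaluates them in standard designs. Section 5 discusses their limits. The regularity conditions and proofs are in the Appendix.

## 2 Notation and Preliminaries

In the target population, the hazard given the $p\times1$ covariate $z$ is $h(t)\exp(\beta'z)$ on $(0,\tau)$, where $\tau\le\infty$. The baseline hazard and the covariate distribution are unknown. With $\beta_0$ the true coefficient, write
$$\lambda=\lambda(z)=e^{\beta_0'z},\qquad H(t)=\int_0^th,\qquad S(t|z)=e^{-\lambda H(t)},\qquad f(t|z)=\lambda h(t)S(t|z).$$

The truncation density $g$ is known, and $G(t)=\int_0^tg$. Its normalization is immaterial, and length-biased sampling is the case $G(t)=t$. Given $Z=z$, the entry time $A$ and survival time $T$ of a sampled subject have density
$$\frac{g(a)f(t|z)}{\mu(z)},\quad 0<a<t<\tau,\qquad \mu(z)=\int_0^\tau S(a|z)\,dG(a).\tag{2.1}$$

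The residual censoring time $C\in[0,\infty]$ is independent of $(A,T,Z)$, and $S_C(t)=P(C\ge t)$. We observe $n$ independent copies of $O=(A,Y,\Delta,Z)$, where $Y=\min(T,A+C)$ and $\Delta=I(T\le A+C)$. By (2.1),
$$P(Y\in dy,\Delta=1\mid z)=\frac{\Omega(y)f(y|z)}{\mu(z)}\,dy,\qquad \Omega(y)=\int_0^yS_C(y-a)g(a)\,da.\tag{2.2}$$
Equivalently, $\Omega(y)=G(y)-E\,G\{(y-C)_+\}$, so $\Omega$ is locally absolutely continuous.

Aghababaei Jazi (2022) writes the weight as $\int_0^yS_C(a)g(a)\,da$. The integral in equation (3.2) of that paper evaluates to the convolution (2.2), which we therefore use. The two expressions agree for uncensored data and for length-biased data.

For a function $\phi(t,z)$, put $\|\phi\|^2=E\{\Delta\phi(Y,Z)^2\}$. Let $\mathcal H$ be the corresponding Hilbert space, with inner product $\langle\cdot,\cdot\rangle$. Let $\Phi(\cdot,z)$ denote any primitive of $\phi(\cdot,z)\lambda\,dH$. Define
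$$\bar z(t)=\frac{E\{Zf(t|Z)/\mu(Z)\}}{E\{f(t|Z)/\mu(Z)\}},\qquad \phi_0(t,z)=z-\bar z(t),\qquad \Gamma=E\{\Delta\phi_0(Y,Z)^{\otimes2}\}.$$
Thus $\bar z(t)=E(Z\mid Y=t,\Delta=1)$. The partial likelihood estimator has asymptotic covariance $\Gamma^{-1}$.

Perturbing the log hazard in a bounded direction $\phi$ gives the Fisher information
$$J(\phi)=\|\phi\|^2+E\operatorname{Var}\{\Phi(A,Z)\mid Z\};\tag{2.3}$$
see the Appendix. The efficient information $\mathcal I$ for $\beta$ is given, as usual, by
$$b'\mathcal Ib=\inf_\eta J\{b'z-\eta(t)\},\qquad b\in\mathbb R^p,\tag{2.4}$$
where $\eta$ ranges over bounded measurable functions. It is the same whether or not $S_C$ is known, because the likelihood factorizes.

By the convolution theorem, no regular estimator has asymptotic covariance below $\mathcal I^{-1}$. The corresponding local asymptotic minimax bound holds for all estimators (van der Vaart, 1998, Theorems 25.20 and 25.21). We write $\preceq$ for the positive semidefinite order.

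Our shape condition is as follows. For $k>0$ and $W$ equal to $G$ or $\Omega$, write
$$W\in\mathcal C_k\quad\text{if}\quad W^{1/k}\circ H^{-1}\ \text{is concave on }[0,\infty).$$
A nonnegative concave function on $[0,\infty)$ is nondecreasing, so such a $W$ is nondecreasing.

**Remark 2.1.** Suppose that $W$ is concave and nondecreasing, and that $H^{1/\gamma}$ is convex for some $\gamma\ge1$. Then $W\in\mathcal C_{1/\gamma}$. Indeed, $W=\chi(H^{1/\gamma})$ with $\chi$ concave, nondecreasing and zero at the origin. The derivative of $\chi(x^{1/\gamma})^\gamma$ is $\{\chi(y)/y\}^{\gamma-1}\chi'(y)$ at $y=x^{1/\gamma}$, which is nonincreasing. For such $W$, every nondecreasing hazard allows $k=1$, and a Weibull hazard of shape $\gamma\ge1$ allows $k=1/\gamma$.

## 3 Estimation and Efficiency Bounds

### 3.1 Risk Set Sampling and Its Asymptotic Variance

Let
$$r_j(t)=\Delta_jI(Y_j\ge t)\,\Omega(t)/\Omega(Y_j).$$
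The method uses these numbers as probabilities, so it requires $\Omega$ to be nondecreasing. This always holds for uncensored data and for length-biased data. Given the data, draw independent Bernoulli variables $\xi_{ij}$ with means $r_j(Y_i)$. The risk set sampling estimator $\hat\beta$ maximizes
$$\ell_n(\beta)=\sum_{i:\Delta_i=1}\Big\{\beta'Z_i-\log\sum_{j=1}^n\xi_{ij}e^{\beta'Z_j}\Big\}.\tag{3.1}$$
We take $\Omega$ as known; Remark 3.2 discusses estimated weights. Put
$$\zeta=\Delta\Big\{\phi_0(Y,Z)-\int_0^Y\phi_0(t,Z)\frac{\Omega(t)}{\Omega(Y)}\lambda\,dH(t)\Big\},\qquad \Sigma=E\zeta^{\otimes2},\qquad \Psi=\Gamma^{-1}\Sigma\Gamma^{-1}.$$

**Theorem 3.1.** *Suppose that conditions C1–C3 in the Appendix hold and that $\Omega$ is nondecreasing. Then*
$$n^{1/2}(\hat\beta-\beta_0)=\Gamma^{-1}n^{-1/2}\sum_{i=1}^n\zeta_i+o_P(1),$$
*so the limit law is $N(0,\Psi)$. Moreover, $\Psi\preceq\Gamma^{-1}$. The same expansion holds for the average of a fixed number of replications, and for the estimator with $\xi_{ij}$ replaced by $r_j(Y_i)$.*

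Expansions of this form appear in Wang (1996), Tsai (2009), Qin and Shen (2010) and Aghababaei Jazi (2022). We include a proof because we need the result on the whole time axis, with no lower bound on the expected size of the risk sets.

### 3.2 The Exact Worst-Case Efficiency

Define the efficiency of $\hat\beta$ through its least favorable contrast:
$$\operatorname{eff}=\min_{b\ne0}\frac{b'\mathcal I^{-1}b}{b'\Psi b}.$$
For $k>0$ and $0<\rho\le1$, let
$$\kappa(k,\rho)=\begin{cases}\dfrac{4\rho(1+k)}{(1+k+\rho)^2},&k+\rho\ge1,\\[2ex]\dfrac{\rho(1+k)}{k+\rho},&k+\rho<1.\end{cases}$$

**Theorem 3.2.** *(a) Suppose that C1–C3 hold, that $\Omega\in\mathcal C_k$, and that $\Omega'\ge\rho g$ almost everywhere on $(0,\tau)$. Then*
$$\mathcal I^{-1}\succeq\kappa(k,\rho)\,\Psi .$$

*(b) For every $k>0$ and $0<\rho\le1$, the infimum of $\operatorname{eff}$ over the models in (a) equals $\kappa(k,\rho)$. It is approached with a scalar covariate taking three values. The examples may be chosen to have a proper truncation distribution, or to be length-biased with a Weibull baseline of shape $1/k$.*

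Without censoring, $\Omega=G$ and $\rho=1$. For length-biased data, $\Omega'=S_C$, and one may take $\rho=P(C\ge\tau)$ when this is positive. In particular, $\kappa(1,1)=8/9$. So for uncensored data with $h$ nondecreasing and $g$ nonincreasing, no regular estimator can reduce an asymptotic standard error of $\hat\beta$ by as much as 6%.

**Remark 3.1.** When $\rho=1$, an explicit estimator realizes the improvement in (b). It is given after the proof. Also, $\kappa(k,1)\to0$ as $k\to\infty$. Hence there is no positive guarantee without a shape restriction, even for uncensored length-biased data.

### 3.3 The Largest Gain over the Partial Likelihood

The index $\rho$ vanishes when follow-up is bounded and lifetimes are not. The next result covers this case. Let
$$\pi=\operatorname{ess\,inf}P(\Delta=1\mid Z),$$
which is positive under C1–C3.

**Theorem 3.3.** *Suppose that C1–C3 hold, that $G\in\mathcal C_k$, and that $\Omega/G$ is nonincreasing. The last condition holds for every censoring distribution if $G$ is log-concave.*

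*(a) We have $\Gamma\preceq\mathcal I\preceq(1+k/\pi)\,\Gamma$.*

*(b) If $\beta_0=0$ and $G\propto H^k$, then $\mathcal I=(1+k/\pi)\,\Gamma$.*

*(c) If $\Omega$ is nondecreasing, then $\operatorname{eff}\ge\pi/(k+\pi)$.*

For length-biased data with a nondecreasing hazard, the hypotheses of (a) and (c) hold with $k=1$ for every censoring distribution. By (b), the exponential baseline at $\beta_0=0$ attains the factor $1+1/\pi$ for every censoring distribution.

**Remark 3.2.** Aghababaei Jazi (2022) estimates $S_C$ by the Kaplan–Meier method. This does not affect the uncensored case or Theorem 3.3(a,b). In the examples of Theorem 3.2(b) and Section 4.2, the estimated sampling probabilities equal the true ones with probability tending to one, so those examples apply unchanged.

In general, suppose that the plug-in estimator is regular when $S_C$ is unknown and has influence function $\Gamma^{-1}\zeta+\nu$, with the coordinates of $\nu$ in the tangent space for $S_C$. This is the form of the expansion in Qin and Shen (2010); we do not prove it here. Regularity makes the influence function orthogonal to $\nu$, so its covariance is $\Psi-E\nu^{\otimes2}\preceq\Psi$ (compare Pierce, 1982). Our lower bounds on efficiency then hold for the plug-in estimator too.

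## 4 Numerical Illustrations

### 4.1 Weibull Baseline Hazards

The simulations of Aghababaei Jazi (2022) use the baseline hazards $2$, $2t$ and $3t^2$. When $\Omega$ is concave and nondecreasing, Remark 2.1 gives $k=1$, $1/2$ and $1/3$. Table 1 evaluates Theorem 3.2. The column $\rho=1$ covers uncensored data with uniform or exponential truncation and any bounded covariates.

**Table 1.** Guaranteed efficiency $\kappa(k,\rho)$.

| Baseline hazard | $k$ | $\rho=1$ | $\rho=0.8$ | $\rho=0.6$ |
|---|---|---|---|---|
| $2$ | $1$ | $8/9$ | 0.816 | 0.710 |
| $2t$ | $1/2$ | $24/25$ | 0.907 | 0.816 |
| $3t^2$ | $1/3$ | $48/49$ | 0.937 | 0.857 |

### 4.2 Follow-up of Fixed Length

Take $G(t)=H(t)=t$, a scalar covariate, $\beta_0=0$ and $C=c$. Then $\pi=1-e^{-c}$. We show in the Appendix that
$$\frac{\pi}{1+\pi}\le\operatorname{eff}\le\frac{\pi}{1+\pi}\Big\{2-\frac{(1-\pi)\log^2(1-\pi)}{\pi^2}\Big\}.\tag{4.1}$$

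By Theorem 3.3(c), these two numbers also enclose the worst-case efficiency over all length-biased models with a nondecreasing hazard and the given $\pi$. Their ratio is $1+O(\pi^2)$, so Theorem 3.3(c) with $k=1$ is asymptotically sharp under heavy censoring. Table 2 shows that risk set sampling can lose about half of the information at only 20% censoring.

**Table 2.** Length-biased data with a nondecreasing hazard.

| $1-\pi$ | Largest gain over the partial likelihood | Worst-case efficiency of $\hat\beta$ |
|---|---|---|
| 0 | $2$ | $8/9$ |
| 0.2 | $9/4$ | between 0.444 and 0.530 |
| 0.4 | $8/3$ | between 0.375 and 0.401 |
| 0.6 | $7/2$ | between 0.285 and 0.292 |
| 0.8 | $6$ | between 0.166 and 0.168 |

## 5 Discussion

For uncensored data with a nondecreasing hazard and a nonincreasing truncation density, the full likelihood can improve on risk set sampling by a variance factor of at most $9/8$. Under censoring the possible improvement is much larger. Theorem 3.2 gives it exactly in terms of $\rho$. In terms of $\pi$ alone we have only enclosed it, and its exact value remains open.

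The extremal examples for Theorem 3.2 have diverging hazard ratios, so a bound on the hazard ratios may give a better constant. Our efficiency guarantees also need a nondecreasing $\Omega$. This fails if $G$ is proper, $C$ is finite and $\tau=\infty$, since then $\Omega(t)\to0$. In that case the ratios used for risk set sampling can exceed one, although Theorem 3.3(a) still applies under its own hypotheses.

## 6 Appendix

We use the following regularity conditions.

**C1.** $Z$ is bounded and has a nonsingular covariance matrix.

**C2.** On $(0,\tau)$, we have $h>0$, $H<\infty$ and $0<G<\infty$. Also $H(\tau-)=\infty$, and $\int_0^\tau e^{-cH}dG<\infty$ for every $c>0$.

**C3.** $C$ is independent of $(A,T,Z)$, and $P(C>0)>0$.

Under these conditions, $\lambda(Z)$ and $\mu(Z)$ are bounded above and away from zero. Write $\lambda_*=\operatorname{ess\,inf}\lambda(Z)$. The law of $Z$ given $Y=t$ and $\Delta=1$ is equivalent to its marginal law, so $\Gamma$ is positive definite. If $\Omega$ is nondecreasing, it is positive on $(0,\tau)$, because $\Omega\ge S_CG>0$ near zero. We often suppress the argument $z$.

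### Proof of Equation (2.3)

Multiply the hazard by $e^{\epsilon\phi}$ and keep the sampled covariate law fixed. The latter is allowed because the population covariate law is unrestricted. By (2.1), the score at $\epsilon=0$ is
$$\Big\{\Delta\phi(Y)-\int_A^Y\phi\lambda\,dH\Big\}-\big[\Phi(A)-E\{\Phi(A)\mid Z\}\big].$$
For small $\epsilon$, the score is bounded by a multiple of $1+H(Y)$. By C2 the Fisher information is finite and continuous in $\epsilon$, so the path is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

The first term is a counting process martingale integral. It has mean zero given $(A,Z)$ and second moment $\|\phi\|^2$. This proves (2.3). The score has mean zero given $Z$, so it is orthogonal to the scores for the covariate law. ∎

### Two Lemmas

**Lemma 6.1.** *If $W\in\mathcal C_k$, then for each $z$ and each $\phi$ for which the right side is finite,*
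$$\min_{c\in\mathbb R}\int_0^\tau\{\Phi(t)-c\}^2S(t|z)\,dW(t)\le k\int_0^\tau\phi(t)^2W(t)f(t|z)\,dt.$$

*Proof.* Change the time scale to $x=\lambda H(t)$, so that $\Phi'=\phi$. After normalization, $W$ becomes $w=a^k$, where $a$ is continuous, concave and nondecreasing, $a(0)=0$, and
$$\int_0^\infty w'e^{-x}dx=\int_0^\infty we^{-x}dx=1.$$
Let $U$ and $\tilde U$ be independent with density $w'(x)e^{-x}$. We must show that $\operatorname{Var}\Phi(U)\le k\int\phi^2we^{-x}dx$.

The Cauchy–Schwarz inequality gives the classical variance bound of Cacoullos (1982):
$$\begin{aligned}\operatorname{Var}\Phi(U)&=E\Big\{I(\tilde U<U)\Big(\int_{\tilde U}^U\phi\Big)^2\Big\}\\&\le\int\phi(x)^2E\{(U-\tilde U)I(\tilde U\le x<U)\}\,dx\\&=\int\phi(x)^2\operatorname{Cov}\{U,I(U>x)\}\,dx.\end{aligned}\tag{6.1}$$

Let $(0,x_0)$ be the interval on which the right derivative $a'$ is positive. It carries the law of $U$. On this interval put $\sigma=w/w'=a/(ka')$. For $x<y<x_0$, concavity gives
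$$k\sigma(y)-k\sigma(x)\ge\frac{a(y)-a(x)}{a'(y)}\ge y-x.$$
So $k\sigma(x)-x$ is nondecreasing. Also, $E\sigma(U)=\int_0^{x_0}we^{-x}dx\le1$.

Two nondecreasing functions of $U$ have nonnegative covariance. Hence, for $x<x_0$,
$$\begin{aligned}\operatorname{Cov}\{U,I(U>x)\}&\le k\operatorname{Cov}\{\sigma(U),I(U>x)\}\\&=kE[\{E\sigma(U)-\sigma(U)\}I(U\le x)]\\&\le k\int_0^x(w'-w)e^{-u}du=kw(x)e^{-x}.\end{aligned}$$
For $x\ge x_0$ the covariance is zero. Substitution in (6.1) completes the proof. ∎

If $\Omega\in\mathcal C_k$, Lemma 6.1 and (2.2) show that the quadratic form
$$\langle\phi,K\phi\rangle=E\Big[\frac1{\mu(Z)}\min_c\int_0^\tau\{\Phi(t,Z)-c\}^2S(t|Z)\,d\Omega(t)\Big]\tag{6.2}$$
defines a self-adjoint operator $K$ on $\mathcal H$ with $0\preceq K\preceq k$.

**Lemma 6.2.** *If $\Omega$ is nondecreasing, then $\Sigma\preceq\Gamma$. If $\Omega\in\mathcal C_k$, then*
$$b'\Sigma b=\langle b'\phi_0,(1+K)^{-1}b'\phi_0\rangle\qquad\text{for all }b\in\mathbb R^p.$$

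*Proof.* We use the embedding of Tsai (2009). On $\{\Delta=1\}$, generate an artificial entry time $A^*$ whose distribution function given $(Y,Z)$ is $\Omega(t)/\Omega(Y)$ for $t\le Y$. Write $E_1$ for expectation given $\Delta=1$.

Given $Z=z$, the pair $(A^*,Y)$ has subdensity $\Omega'(a)f(y|z)/\mu(z)$ on $a<y$. Hence $A^*$ has subdensity $\Omega'(a)S(a|z)/\mu(z)$. Given $\Delta=1$ and $(A^*,Z)$, the variable $\lambda\{H(Y)-H(A^*)\}$ is standard exponential.

If $X$ is standard exponential and $E\psi(X)^2<\infty$, then $\psi(X)-\int_0^X\psi$ has mean zero and variance $E\psi(X)^2$ (Ritov and Wellner, 1988; Efron and Johnstone, 1990). Therefore, for $\phi\in\mathcal H$,
$$M\phi=\phi(Y)-\Phi(Y)+\Phi(A^*)$$
satisfies $E_1(M\phi\mid A^*,Z)=0$ and $E\{\Delta(M\phi)^2\}=\|\phi\|^2$. By Fubini's theorem,
$$b'\zeta=\Delta\,E_1\{M(b'\phi_0)\mid Y,Z\}.\tag{6.3}$$
Jensen's inequality now gives $\Sigma\preceq\Gamma$.

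Suppose that $\Omega\in\mathcal C_k$, and define
$$Q\phi=M\phi-\big[\Phi(A^*)-E_1\{\Phi(A^*)\mid Z\}\big].$$
The terms $\Phi(A^*)$ cancel, so $Q\phi$ is a function of $(Y,Z)$. It belongs to $\mathcal H_0=\{q\in\mathcal H:E_1(q\mid Z)=0\}$. The term in brackets is orthogonal to every $M\psi$, and its second moment on $\{\Delta=1\}$ is (6.2). Thus
$$\langle Q\phi,Q\psi\rangle=\langle\phi,(1+K)\psi\rangle,\qquad E\{\Delta(M\phi)(Q\psi)\}=\langle\phi,\psi\rangle.\tag{6.4}$$
In particular, $Q$ is bounded and has closed range.

We claim that its range is $\mathcal H_0$. For bounded $q\in\mathcal H_0$, set
$$\Phi(t,z)=-\frac1{S(t|z)}\int_t^\tau q(u,z)f(u|z)\,du,\qquad \phi=\Phi+q.$$
Both functions are bounded, and $d\Phi=\phi\lambda\,dH$. So $Q\phi-q$ is a function of $Z$ alone. It lies in $\mathcal H_0$ and is therefore zero. Bounded functions are dense in $\mathcal H_0$, which proves the claim.

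Take $\phi=b'\phi_0$. By the claim, $E_1(M\phi\mid Y,Z)=Q\chi$ for some $\chi\in\mathcal H$. By (6.4), for every $\psi\in\mathcal H$,
$$\langle(1+K)\chi,\psi\rangle=\langle Q\chi,Q\psi\rangle=E\{\Delta(M\phi)(Q\psi)\}=\langle\phi,\psi\rangle.$$
Hence $\chi=(1+K)^{-1}\phi$. By (6.3), $b'\Sigma b=\|Q\chi\|^2=\langle\phi,(1+K)^{-1}\phi\rangle$. ∎

### Proof of Theorem 3.1

Write $\lambda_j=\lambda(Z_j)$, $\phi_j(t)=\phi_0(t,Z_j)$ and $s(t)=E\{r_j(t)\lambda_j\}$. The letter $c$ denotes constants that do not depend on $n$. By (2.2), $E\{r_j(t)\mid Z_j\}=\Omega(t)S(t|Z_j)/\mu(Z_j)$. Hence
$$P(Y\in dt,\Delta=1)=s(t)\,dH(t),\qquad E\{r_j(t)\lambda_j\phi_j(t)\}=0.\tag{6.5}$$

By C2, $Ge^{-\lambda_*H/2}$ is bounded. So the density of $T$ with respect to $dH$ is at most $ce^{-\lambda_*H/2}$, and in particular $E|\zeta|^2<\infty$. Define $t_n$ by $H(t_n)=4\lambda_*^{-1}\log n$. Then $\max_iT_i\le t_n$ with probability tending to one.

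*Step 1: linearizing the score.* The score is $\dot\ell_n(\beta_0)=\sum_i\Delta_i\{\phi_i(Y_i)-R_i\}$, where
$$R_i=\frac{N_i+\lambda_i\phi_i(Y_i)}{D_i+\lambda_i},\qquad N_i=\sum_{j\ne i}\xi_{ij}\lambda_j\phi_j(Y_i),\qquad D_i=\sum_{j\ne i}\xi_{ij}\lambda_j.$$
Note that $|R_i|\le c$. Condition on $O_i$ with $\Delta_i=1$, and put $d_i=(n-1)s(Y_i)$. The summands are then independent, and
$$EN_i=0,\qquad ED_i=d_i,\qquad E|N_i|+E|N_i|^2+\operatorname{Var}D_i\le cd_i.$$

With $\tilde N_i=N_i+\lambda_i\phi_i(Y_i)$ and $x_i=1-(D_i+\lambda_i)/d_i$, we have the identity
$$R_i=\tilde N_i/d_i+\tilde N_ix_i/d_i+R_ix_i^2.$$
If $d_i\ge1$, then $Ex_i^2\le c/d_i$, and Cauchy–Schwarz gives $E|R_i-N_i/d_i|\le c/d_i$. If $d_i<1$, the same bound follows from $|R_i|\le c$ and $E|N_i|\le cd_i$. Removing the conditioning and using (6.5),
$$E\sum_i\Delta_iI(Y_i\le t_n)\,|R_i-N_i/d_i|\le cH(t_n)=O(\log n).$$

*Step 2: projection.* The sum $\sum_i\Delta_iI(Y_i\le t_n)N_i/d_i$ equals $(n-1)^{-1}\sum_{i\ne j}a_{ij}$, where
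$$a_{ij}=\Delta_iI(Y_i\le t_n)\,\xi_{ij}\lambda_j\phi_j(Y_i)/s(Y_i).$$
By (6.5),
$$E(a_{ij}\mid O_i)=0,\qquad E(a_{ij}\mid O_j)=\bar a_j:=\int_0^{t_n}r_j\lambda_j\phi_j\,dH,\qquad E|a_{ij}|^2\le cH(t_n).$$
The variables $a_{ij}-\bar a_j$ have mean zero given $O_i$ and also given $O_j$. They are therefore uncorrelated across distinct unordered pairs, and
$$E\Big|(n-1)^{-1}\sum_{i\ne j}(a_{ij}-\bar a_j)\Big|^2=O(\log n).$$
When $\max_jT_j\le t_n$, we have $\Delta_j\phi_j(Y_j)-\bar a_j=\zeta_j$ for all $j$. Thus $\dot\ell_n(\beta_0)=\sum_j\zeta_j+O_P(\log n)$. Also $E\zeta=0$, by (6.5) and the definition of $\bar z$.

*Step 3: the maximizer.* The matrix $-\ddot\ell_n(\beta_0)$ is the sum, over failures, of the weighted covariance matrices of the covariates in the sampled risk sets. Given $O_1$ with $\Delta_1=1$ and $Y_1=t$, the first of these matrices converges to $\operatorname{Var}(Z\mid Y=t,\Delta=1)$ by the law of large numbers. Bounded convergence and exchangeability give $-n^{-1}\ddot\ell_n(\beta_0)\to\Gamma$ in probability.

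The third derivatives of $\ell_n$ are bounded by $cn$. So for each $b$,
$$\ell_n(\beta_0+n^{-1/2}b)-\ell_n(\beta_0)=b'n^{-1/2}\sum_i\zeta_i-\tfrac12b'\Gamma b+o_P(1).$$
For concave random functions with such an expansion, the maximizer is within $o_P(1)$ of the maximizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). This proves the stated expansion, and Lemma 6.2 gives $\Psi\preceq\Gamma^{-1}$.

The expansion does not involve the $\xi_{ij}$, so it passes to averages of replications. Every step also holds with $\xi_{ij}=r_j(Y_i)$. ∎

With $r_j(t)=I(A_j\le t\le Y_j)$ and $\xi_{ij}=r_j(Y_i)$, equation (6.5) and the three steps remain valid without monotonicity of $\Omega$. The variable $\zeta$ is then replaced by a martingale integral with covariance $\Gamma$. This confirms the covariance $\Gamma^{-1}$ of the partial likelihood estimator under C1–C3.

### Proof of Theorem 3.2(a)

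The argument follows the Kantorovich inequality as it is used for the efficiency of least squares (see Bloomfield and Watson, 1975).

Define the symmetric matrix $B$ by $b'Bb=\langle b'\phi_0,Kb'\phi_0\rangle$. Then $0\preceq B\preceq k\Gamma$. Since $(1+x)^{-1}\le1-x/(1+k)$ on $[0,k]$, Lemma 6.2 gives
$$\Sigma\preceq\Gamma-B/(1+k).$$

Next, $dG\le\rho^{-1}d\Omega$, and
$$\operatorname{Var}\{\Phi(A)\mid Z=z\}=\mu(z)^{-1}\min_c\int(\Phi-c)^2S\,dG.$$
Hence $J(\phi)\le\|\phi\|^2+\rho^{-1}\langle\phi,K\phi\rangle$. Taking $\eta=b'\bar z$ in (2.4) gives
$$\mathcal I\preceq\Gamma+B/\rho.$$

The quadratic
$$F(x)=\Big(1-\frac{x}{1+k}\Big)\Big(1+\frac x\rho\Big)$$
is maximized over $[0,k]$ at $x=\min\{k,(1+k-\rho)/2\}$, where it equals $1/\kappa(k,\rho)$. The matrix $B_0=\Gamma^{-1/2}B\Gamma^{-1/2}$ has its spectrum in $[0,k]$. Therefore
$$\kappa\,\Gamma^{1/2}\Psi\Gamma^{1/2}\preceq\kappa\{1-B_0/(1+k)\}\preceq(1+B_0/\rho)^{-1}\preceq\Gamma^{1/2}\mathcal I^{-1}\Gamma^{1/2}.\qquad∎$$

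### Proof of Theorem 3.2(b)

Fix $\alpha\in(0,1)$. We construct models, indexed by $m\to\infty$, in which $\phi_0$ puts a fraction $\alpha$ of its squared norm at the top of the spectrum of $K$ and the rest at the bottom.

*The models.* Put $\theta=e^{-m}$ and $L=(k+1)m$. Let
$$H(t)=t,\qquad G(t)=\min(t,N)^k,\qquad e^{2m}\le N\le\infty.$$
Let $C=\infty$ with probability $\rho$, and $C=0$ otherwise. Then $\Omega=\rho G\in\mathcal C_k$, $\Omega'=\rho g$, and
$$J(\phi)=\langle\phi,(1+K/\rho)\phi\rangle.$$
A finite $N$ gives a proper truncation distribution after normalization. For $N=\infty$, the time change $t\mapsto t^k$ gives length-biased sampling with a Weibull baseline of shape $1/k$. It changes neither $\Psi$ nor $\mathcal I$.

Let $\beta_0=1$. Let the sampled covariate equal $-m$, $-\epsilon$ and $\epsilon$ with probabilities $1/2$, $1/4$ and $1/4$. Define
$$u_0(z)=I(z=\epsilon)-I(z=-\epsilon),\qquad \iota(z)=I(z=-m),\qquad v_0(t,z)=\iota(z)I(t\le L).$$
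Given $\Delta=1$ and relative risk $\lambda$, the density of $Y$ is $p_\lambda(t)=c_\lambda\lambda^{k+1}G(t)e^{-\lambda t}$. Here $c_\lambda^{-1}\to\int_0^\infty x^ke^{-x}dx$ as $\lambda N\to\infty$. Thus
$$\|u_0\|^2=\rho/2,\qquad \|v_0\|^2\asymp(\theta L)^{k+1}=L^{k+1}e^{-L}.$$
Neither norm depends on $\epsilon$, so we may choose
$$\epsilon=\Big(\frac\alpha{1-\alpha}\Big)^{1/2}\frac{m\|v_0\|}{\|u_0\|}.$$
Then $\epsilon L\to0$. The unit vectors $u=u_0/\|u_0\|$ and $v=v_0/\|v_0\|$ have disjoint supports. Below, a vector written $o(1)$ has norm tending to zero.

*Step 1: $Ku=ku+o(1)$ and $Kv=o(1)$.* Given $Z$, the variable $\lambda A$ has the gamma law of shape $k$, conditioned to be at most $\lambda N$. Its variance tends to $k$, so $\langle u,Ku\rangle\to k$. Also,
$$\langle v_0,Kv_0\rangle=\frac\rho2\operatorname{Var}\{\min(\theta A,\theta L)\mid Z=-m\}\le(\theta L)^2P(A\le L\mid Z=-m)=O\{(\theta L)^{k+2}\}.$$
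Hence $\langle v,Kv\rangle=O(\theta L)\to0$. Since $0\preceq K\preceq k$, we have $\|Kv\|^2\le k\langle v,Kv\rangle$ and $\|(k-K)u\|^2\le k\langle u,(k-K)u\rangle$. Both bounds tend to zero.

*Step 2: the form of $\phi_0$.* Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the functions of $t$ alone. Then
$$\phi_0=\epsilon(u_0-\Pi u_0)-m(\iota-\Pi\iota).$$
Write $p_\pm$ for $p_\lambda$ at $\lambda=e^{\pm\epsilon}$, and put $\bar p=(p_++p_-)/2$. We have
$$\Pi u_0=\frac{p_+-p_-}{2(\bar p+p_\theta)},\qquad \Pi\iota=\frac{p_\theta}{\bar p+p_\theta}.$$
The uncensored times have subdensity $\rho(\bar p+p_\theta)/2$. So $\|\Pi u_0\|^2\le\int|p_+-p_-|\to0$, by Scheffé's lemma.

The function $\iota-\Pi\iota-v_0$ equals $-\Pi\iota$ for $t\le L$ and $\iota-\Pi\iota$ for $t>L$. Therefore
$$\|\iota-\Pi\iota-v_0\|^2=\frac\rho2\Big(\int_0^L\frac{p_\theta^2}{\bar p+p_\theta}+\int_L^\infty\frac{p_\theta\bar p}{\bar p+p_\theta}\Big)\le\int_0^L\frac{p_\theta^2}{\bar p}+\int_L^\infty\bar p.$$
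On $[0,L]$ we have $p_\theta(t)\asymp e^{-L}t^k$ and, because $\epsilon L\to0$, $\bar p(t)\asymp t^ke^{-t}$. The first integral is thus $O(L^ke^{-L})$. So is the second, since $e^{\pm\epsilon}L=L+o(1)$. Their sum is $O(\|v_0\|^2/L)$, and it follows that
$$\phi_0/\|\phi_0\|=\alpha^{1/2}u-(1-\alpha)^{1/2}v+o(1).\tag{6.6}$$

*Step 3: the two variances.* Here $\Gamma=\|\phi_0\|^2$. By Step 1, (6.6) and Lemma 6.2,
$$\Sigma/\Gamma\to\frac\alpha{1+k}+1-\alpha=1-\frac{\alpha k}{1+k},\qquad J(\phi_0)/\Gamma\to1+\frac{\alpha k}\rho.$$
Moreover, $\Pi K\phi_0/\|\phi_0\|=k\alpha^{1/2}\Pi u+o(1)=o(1)$. For every bounded $\eta(t)$, we have $\langle\phi_0,\eta\rangle=0$ and $J(\eta)\ge\|\eta\|^2$. Hence
$$J(\phi_0-\eta)\ge J(\phi_0)-2\rho^{-1}\|\Pi K\phi_0\|\,\|\eta\|+\|\eta\|^2\ge J(\phi_0)-\rho^{-2}\|\Pi K\phi_0\|^2.$$
So $\mathcal I=J(\phi_0)+o(\Gamma)$, and $1/\operatorname{eff}=\mathcal I\Sigma/\Gamma^2\to F(\alpha k)$. The supremum of this limit over $\alpha\in(0,1)$ is $1/\kappa(k,\rho)$. ∎

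### Proof of Remark 3.1

In the models above with $\rho=1$, put $Z^\circ=(1+k)\epsilon u_0(Z)-m\iota(Z)$. Estimate $\beta$ by solving
$$\sum_i\Big\{Z_i^\circ-\frac{\sum_j\xi_{ij}Z_j^\circ e^{\beta Z_j}}{\sum_j\xi_{ij}e^{\beta Z_j}}\Big\}=0.$$
For large $m$, $Z^\circ$ is an increasing function of $Z$, so the left side is the derivative of a concave function of $\beta$. Put $\psi=(1-\Pi)Z^\circ$. The proofs of Theorem 3.1 and Lemma 6.2 apply, with $\psi$ replacing $\phi_0$ in the score and $\langle\psi,\phi_0\rangle$ replacing $\Gamma$ as the limiting slope. The asymptotic variance is therefore
$$\langle\psi,(1+K)^{-1}\psi\rangle/\langle\psi,\phi_0\rangle^2.$$
Steps 1 and 2 give $\psi=(1+K)\phi_0+o(\|\phi_0\|)$. So this variance equals $\{1+o(1)\}/\mathcal I$ as $m\to\infty$. ∎

### Proof of Theorem 3.3

Put $\omega=\Omega/G$, so that $P(\Delta=1\mid T,Z)=\omega(T)$. We have
$$\omega(t)=1-E\big[G\{(t-C)_+\}/G(t)\big].$$
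If $G$ is log-concave, the ratio inside the expectation is nondecreasing in $t$. Hence $\omega$ is nonincreasing, as asserted.

(a) The inequality $\mathcal I\succeq\Gamma$ follows from $J(\phi)\ge\|\phi\|^2$. For the other inequality, Lemma 6.1 with $W=G$ gives
$$J(\phi)\le E\big[\{\omega(T)+k\}\phi(T,Z)^2\big].\tag{6.7}$$

We construct a map that carries failure times to observed failure times and does not depend on $z$. Let $F_0$ and $F_1$ be the distribution functions on $(0,\tau)$ with
$$dF_0\propto Ge^{-\lambda_*H}dH,\qquad dF_1\propto\Omega e^{-\lambda_*H}dH.$$
The ratio $dF_1/dF_0$ is proportional to $\omega$ and so is nonincreasing. Hence $F_1\ge F_0$. The quantile map $\vartheta=F_1^{-1}\circ F_0$ thus satisfies $\vartheta(t)\le t$, and it carries $F_0$ to $F_1$.

The function
$$\varpi(\lambda)=\int\Omega e^{-\lambda H}dH\Big/\int Ge^{-\lambda H}dH$$
is continuous, and $P(\Delta=1\mid Z)=\varpi\{\lambda(Z)\}$. Hence $\varpi(\lambda_*)\ge\pi$. For measurable $q\ge0$ and any $\lambda\ge\lambda_*$,
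$$\begin{aligned}\int q(\vartheta)\,Ge^{-\lambda H}dH&\le\int q(\vartheta)\,e^{-(\lambda-\lambda_*)H(\vartheta)}\,Ge^{-\lambda_*H}dH\\&=\frac1{\varpi(\lambda_*)}\int q\,\Omega e^{-\lambda H}dH.\end{aligned}$$
Apply this for each $z$, multiply by $\lambda(z)/\mu(z)$ and integrate over $z$. We obtain
$$E\,q\{\vartheta(T),Z\}\le\pi^{-1}E\{\Delta q(Y,Z)\}\qquad\text{for all measurable }q(t,z)\ge0.\tag{6.8}$$

Now take the bounded direction
$$\eta(t)=\frac{\omega(t)\,b'\bar z(t)+k\,b'\bar z\{\vartheta(t)\}}{\omega(t)+k}.$$
By convexity of the square,
$$\{\omega(t)+k\}\{b'z-\eta(t)\}^2\le\omega(t)\{b'\phi_0(t,z)\}^2+k\big[b'\phi_0\{\vartheta(t),z\}\big]^2.$$
Evaluate at $(T,Z)$ and take expectations. The first term on the right gives $b'\Gamma b$. By (6.8), the second gives at most $(k/\pi)b'\Gamma b$. Together with (2.4) and (6.7), this proves (a).

(b) When $\beta_0=0$, $Z$ is independent of $(A,T,C)$, and $\Gamma=\pi\operatorname{Var}Z$. Independence also gives
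$$J(b'z-\eta)=J(1)\operatorname{Var}(b'Z)+J(b'EZ-\eta),$$
so $\mathcal I=J(1)\operatorname{Var}Z$. If $G\propto H^k$, then $H(A)$ is gamma with shape $k$. Hence $J(1)=\pi+k$.

(c) By Theorem 3.1 and part (a), $\Psi\preceq\Gamma^{-1}\preceq(1+k/\pi)\mathcal I^{-1}$. ∎

### Proof of Inequality (4.1)

The lower bound is Theorem 3.3(c). For the upper bound, note that $\Omega(t)=\min(t,c)$ belongs to $\mathcal C_1$ and that $\phi_0=z-EZ$. By (6.2), $\langle\phi_0,K\phi_0\rangle=\Gamma\operatorname{Var}U$, where $U$ is standard exponential conditioned on $U\le c$. Its variance is
$$\operatorname{Var}U=1-\frac{c^2e^{-c}}{(1-e^{-c})^2}.$$
Lemma 6.2 and Cauchy–Schwarz give $\Sigma\,\langle\phi_0,(1+K)\phi_0\rangle\ge\Gamma^2$, that is, $\Psi^{-1}\le\Gamma(1+\operatorname{Var}U)$. By Theorem 3.3(b), $\mathcal I=(1+1/\pi)\Gamma$. Dividing and substituting $c=-\log(1-\pi)$ gives (4.1). ∎
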